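# Robust nonparametric regression and the limits of resistance to patches

Claude

*Autonomous unpublished manuscript*

**Abstract** The robust taut string withstands patches of outliers that are shorter than the gaps between them. We ask how far such resistance can be pushed on a $d$-dimensional lattice. The outliers may depend on the noise and form $r$ layers, each consisting of patches of side at most $b$ separated by gaps of width at least $g$. Suppose that the noise is Gaussian with variance $\sigma^2$, that the signal is Hölder with exponent at most one, and that $b/g$ exceeds a constant depending on $d$. The minimax error is infinite if $d<2r$. Apart from a bias term it is $\sigma g^{-d/2}(\sqrt{2d\log(b/g)}+O(1))$ if $d=2r$, and of order $\sigma g^{-d/2}$, however large the patches, if $d>2r$. The lower bounds come from pairs of signals that generate exactly the same data distribution at every sample size. They also limit the number of local extremes that can be certified.

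## 1 Non-parametric regression and patches of outliers

Suppose that a function $f$ on $D=\{1,\dots,N\}^d$ is to be recovered from $n=N^d$ observations with

$$y_x=f(x)+\sigma\varepsilon_x\qquad\text{for }x\notin O.\tag{1}$$

The $\varepsilon_x$ are independent and identically distributed, and the values on the unknown set $O$ are arbitrary. Outliers caused by shadows or obstructions come in patches, so it is natural to restrict the shape of $O$ rather than its size.

Kovac (2003) introduced a local notion of breakdown of this kind for $d=1$. His robust taut string with parameter $\lambda$ stays bounded on a patch of $2\lambda$ outliers flanked on each side by $2\lambda+1$ good observations. It also yields an asymptotic lower confidence bound for the number of local extremes. Dümbgen and Kovac (2009) developed the method further. Ghoshal and Chatterjee (2026) give min–max formulae and local risk bounds for it, and Chatterjee and Ghoshal (2026) extend the formulae to graphs.

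These methods need a majority of good observations. A minimizer of $\sum|y_x-f(x)|$ plus a total variation penalty has at most $n/2$ positive residuals, so it is unbounded when more than half of the data tend to $+\infty$. The proportion of outliers is also the basis of the breakdown theory for images of Hillebrand and Müller (2007), and of the minimax theory near breakdown of Peng and Neykov (2026). Area openings (Vincent, 1993; Coupier et al., 2005) instead remove small connected components of level sets, and percolation has been used for detection (Arias-Castro and Grimmett, 2013). We know of no earlier minimax result for adversarial patches that cover nearly the whole design.

The answer depends on the dimension. For one layer of patches of side $b$ with gaps of width $g$, large $b/g$ and a constant signal, the best possible errors are as follows.

| | Gaussian noise | Cauchy noise, $g=\sigma=1$ (in probability) |
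|---|---|---|
| $d=1$ | $\infty$ | $\infty$ |
| $d=2$ | $(\sigma/g)\,(2\sqrt{\log(b/g)}+O(1))$ | of order $b^2$ |
| $d\ge3$ | of order $\sigma g^{-d/2}$ | bounded |

Thus in three dimensions walls of good observations one site thick are enough for a bounded error, although the proportion of outliers tends to one. For $r$ layers the critical dimension is $2r$. The usual breakdown bound $1/2$ reappears as a bound on $r/d$.

Two general principles are borrowed. Two explanations of the data must be close if they share enough good observations (see Steinhardt et al., 2018). Two signals cannot be distinguished if their contamination neighbourhoods meet (see Chen et al., 2018). We combine the first with the Hex theorem. For the second we construct outlier sets that cover everything except places where two coupled noisy signals agree.

## 2 Smoothing with a majority of outliers

### 2.1 Patches and breakdown

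Distances on $\mathbb Z^d$ are measured in the maximum norm. Points at distance one are adjacent, and connectedness refers to this relation. A cube of side $s$ is a translate of $\{1,\dots,s\}^d$.

Fix positive integers $b,g,r$. A *layer* is a union of patches, each contained in a cube of side $b$, such that different patches are at distance greater than $g$. A set is *admissible* if it is a union of $r$ layers. Different layers may overlap.

Let $\mathcal P(f)$ be the set of laws of $y$ in (1) when $O$ is admissible. Both $O$ and the values on $O$ may be random and may depend on $f$ and $\varepsilon$. Call $f$ and $f'$ *confusable* if $\mathcal P(f)\cap\mathcal P(f')\ne\emptyset$. We put $w=b+3g$ and assume $N\ge w$. The letters $c,C$ denote positive constants that depend only on $d$.

A real statistic $T$ is *resistant* if $T(y+t)=T(y)+t$ for constants $t$, and if $T$ stays bounded whenever the values on a fixed admissible set are varied.

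**Theorem 1**

1. *If $d<2r$ and $b\ge dg$, no statistic is resistant and all functions are confusable.*
2. *If $d\ge2r$, then for all $b$ and $g$ every cube of side $w$ in $D$ carries a resistant statistic.*

For $d=r=1$ the first part is elementary. It shows that the gaps of length 15 between the patches of length 14 in Kovac's sine example cannot be shortened.

We use two observations for all lower bounds. First, call the cube $gx+\{1,\dots,g\}^d$ the *cell* with index $x\in\mathbb Z^d$. Distinct cells with non-adjacent indices are at distance greater than $g$. Hence a set of cells is a layer if each component of its index set lies in a cube of side at most $b/g$.

Second, let $U$ and $V$ be coupled fields with the laws of $f+\sigma\varepsilon$ and $f'+\sigma\varepsilon$. Then

$$\{U\ne V\}\text{ is almost surely covered by }2r\text{ layers}\ \Longrightarrow\ f\text{ and }f'\text{ are confusable}.\tag{2}$$

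Indeed, group the layers into admissible sets $O$ and $O'$. Put $y=U$ off $O$ and $y=V$ on $O$. Then also $y=V$ off $O'$.

*Proof of part 1.* We use the standard covering from the theory of asymptotic dimension (Gromov, 1993). For $i=0,\dots,d$ let $E_i$ consist of the $x\in\mathbb Z^d$ with no coordinate congruent to $i$ modulo $d+1$. These sets cover $\mathbb Z^d$, and their components are cubes of side $d$. The corresponding cells give $d+1\le2r$ layers covering $D$, so (2) applies.

Write $D\subset O\cup O'$ with $O,O'$ admissible, and let $y=t\mathbf 1_O$. Then $y$ vanishes off $O$ and $y-t$ vanishes off $O'$. For a resistant $T$ both $T(y)$ and $T(y)-t$ would be bounded in $t$, which is impossible. ∎

Part 2 is proved next.

### 2.2 A min–max smoother

Assume $d\ge 2r$. In the window $W=\{1,\dots,w\}^d$ consider the cubes

$$Q_u=au+\{1,\dots,s\}^d,\qquad u\in\{0,\dots,m-1\}^d,$$

and define a family $\mathcal G$ of subsets of $W$ as follows.

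- If $d=2r$, take $a=1$, $s=g$ and $m=b+g$. Let $\mathcal G$ consist of the cubes $Q_u$.
- If $d>2r$, take $a=s=\lceil g/2\rceil$ and $m=\lceil b/s\rceil+2$. Let $\mathcal G$ consist of the unions $Q_{u_1}\cup\dots\cup Q_{u_m}$ along paths of $m$ distinct points. Each has $ms^d$ sites, and $|\mathcal G|\le m^d3^{dm}\le6^{dm}$.

For other windows of side $w$ we translate $\mathcal G$.

**Lemma 1** *For any $2r$ layers, some $G\in\mathcal G$ meets none of them.*

*Proof.* The Hex theorem (Gale, 1979) states that if $\{0,\dots,m-1\}^d$ is coloured with colours from $\{1,\dots,d\}$, then for some $i$ a connected set of colour $i$ meets both faces $u_i=0$ and $u_i=m-1$.

Consider a connected set of indices whose cubes all meet a given layer. Sites in the same cube, or in cubes with adjacent indices, are at distance at most $a+s-1\le g$. All these cubes therefore meet the same patch. Any two of the indices satisfy

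$$a\|u-u'\|\le b+s-2<a(m-1),$$

so the set does not join opposite faces.

Colour $u$ with the number of the first layer that $Q_u$ meets. If $d=2r$, the Hex theorem shows that some $u$ is left uncoloured. If $d>2r$, give the remaining points colour $2r+1$. This colour must join opposite faces, and so it contains a path of $m$ distinct points. ∎

Let $\mu_G(y)$ be the mean of $y$ over $G$, and define

$$T_W(y)=\min_{O'\text{ admissible}}\ \max_{G\in\mathcal G,\ G\cap O'=\emptyset}\mu_G(y).\tag{3}$$

For every admissible $O$,

$$\min_{G\cap O=\emptyset}\mu_G(y)\le T_W(y)\le\max_{G\cap O=\emptyset}\mu_G(y).\tag{4}$$

The right inequality follows on taking $O'=O$. The left one holds because, by Lemma 1, every maximum in (3) includes a set that also avoids $O$. This proves part 2 of Theorem 1.

Under (1) we obtain

$$\min_Wf-\sigma X_W\le T_W\le\max_Wf+\sigma X_W,\qquad X_W=\max_{G\in\mathcal G}|\mu_G(\varepsilon)|.\tag{5}$$

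All of this remains true with medians in place of means.

We do not claim that (3) can be computed efficiently in general. For $d=2$ and $r=1$ there is a fast substitute, similar to an area opening. Take the largest $t$ for which $\{u:\mu_{Q_u}(y)\ge t\}$ connects the faces $u_1=0$ and $u_1=m-1$. By the proof of Lemma 1 every such connection contains a cube that avoids $O$. By the Hex theorem some connection consists entirely of such cubes. This value of $t$ therefore satisfies (4). Sorting the means and merging components finds it in $O(w^2\log w)$ operations.

From now on we assume

$$b\ge\max\{2^d,\,6(d+1)\}\,g,\tag{6}$$

and write $\psi=\sqrt{2d\log(b/g)}$.

**Lemma 2** *For standard Gaussian noise, $\mathbb EX_W\le g^{-d/2}(\psi+C)$ if $d=2r$, and $\mathbb EX_W\le Cg^{-d/2}$ if $d>2r$. In both cases $X_W$ is a $g^{-d/2}$-Lipschitz function of $\varepsilon$ in the Euclidean norm.*

*Proof.* The last claim holds because $|G|\ge g^d$, by (6). If $d>2r$, the usual bound for Gaussian maxima gives

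$$\mathbb EX_W\le\sqrt{2\log(2\cdot6^{dm})/(ms^d)}\le Cg^{-d/2}.$$

If $d=2r$, divide the indices into $K\le(3b/g)^d$ groups, each contained in a cube of side $g$. The cubes $Q_u$ of one group lie in a cube of side $2g$. The noise sum over each $Q_u$ is a signed sum of $2^d$ rectangular partial sums anchored at a corner of that larger cube. Doob's inequality, applied in each coordinate, bounds the expected maximal square of these partial sums by $4^d(2g)^d$.

The maximum of $|\mu_{Q_u}(\varepsilon)|$ over one group thus has expectation at most $Cg^{-d/2}$. By Gaussian concentration it is sub-Gaussian about its expectation with variance parameter $g^{-d}$. Hence $\mathbb EX_W\le g^{-d/2}(C+\sqrt{2\log K})$. ∎

### 2.3 Signals that cannot be told apart

The smoother $T_W$ uses only one window and allows for the worst noise in it. We now show that no amount of further data helps substantially.

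The first step is a converse to Lemma 1. In the critical dimension some points must stay uncovered, but they can be isolated, and each can be placed anywhere in a large box.

Let $d\ge2$, let $R\ge1$ be an integer and put $\ell=2R+2$. A *node* is a point of $\mathbb Z^d$ whose coordinates are, modulo $d\ell$, a permutation of $0,\ell,\dots,(d-1)\ell$. Different nodes are at distance at least $\ell$.

**Lemma 3** *For each node $\nu$ choose a point $v(\nu)$ with $\|v(\nu)-\nu\|<R$. The complement of the chosen points is a union of $d$ sets $E_0,\dots,E_{d-1}$ whose components lie in cubes of side $(d+1)\ell$.*

*Proof.* Fix $i$. Let $\Gamma_i$ consist of the points with some coordinate congruent to $i\ell$ modulo $d\ell$. The components of its complement are cubes of side $d\ell-1$, which we call chambers. Label each point outside $\Gamma_i$ with its chamber.

A node $\nu$ has exactly one coordinate $j=j(\nu,i)$ congruent to $i\ell$. Within distance $R+1$ of $\nu$, the set $\Gamma_i$ is the hyperplane $x_j=\nu_j$, which separates an upper chamber from a lower one. With $v=v(\nu)$, change the labels as follows.

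- If $\|x-\nu\|<R$, give $x$ the upper label when $x_j>v_j$ and the lower label when $x_j<v_j$.
- If $\|x-\nu\|=R$, give $x$ the upper label when $x_j>\max(v_j,\nu_j)$ and the lower label when $x_j<\min(v_j,\nu_j)$.
- Leave all other points with $\|x-\nu\|\le R$ unlabelled.

Do this at every node. The changes at other nodes do not affect points within distance $R+1$ of $\nu$. Let $E_i$ be the set of labelled points.

Adjacent points of $E_i$ have the same label. This needs checking only when one of them is within distance $R$ of a node $\nu$. If both are, different labels would put their $j$th coordinates strictly on opposite sides of the integer $v_j$. Otherwise their distances from $\nu$ are $R$ and $R+1$, and the same argument applies with $\nu_j$.

Each labelled point is within distance $R+1$ of the chamber whose label it bears. Each component of $E_i$ therefore lies in a cube of side $d\ell-1+2(R+1)<(d+1)\ell$.

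It remains to find the points $x$ that lie in no $E_i$. Since $\bigcap_i\Gamma_i$ is the set of nodes, such an $x$ is within distance $R$ of a node $\nu$. As $i$ varies, $j(\nu,i)$ runs through all coordinates. If $\|x-\nu\|=R$, every $x_j$ would lie between $v_j$ and $\nu_j$, contradicting $\|v-\nu\|<R$. If $\|x-\nu\|<R$, then $x$ is unlabelled for all $i$ exactly when $x=v$. ∎

The second step is to make two noisy signals agree somewhere in every box. Agreement with high probability would not suffice, since the number of boxes is unlimited. Write $\varphi$ for the standard normal density and $\bar\Phi$ for its upper tail.

**Lemma 4** *Let $P=\bigotimes_{j=1}^MP_j$ and $Q=\bigotimes_{j=1}^MQ_j$ with $M\ge4$. In parts 1 and 2, let $P_j$ and $Q_j$ be Gaussian with identity covariance and with means at Euclidean distance at most $\delta$.*

1. *If $\delta\le2z$, where $\bar\Phi(z)=2/M$, there is a coupling $(U,V)$ of $P$ and $Q$ such that almost surely $U_j=V_j$ for at least one $j$.*
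2. *If $\delta^2\le(\log2)/(2M^3)$, there is a coupling such that almost surely $U_j\ne V_j$ for at most one $j$.*
3. *The conclusion of part 1 also holds if $M\ge9$, each $P_j$ is standard Cauchy, and each $Q_j$ is its translate by $\theta$, where $|\theta|\le M/13$.*

*Proof.* By Strassen (1965, Theorem 11) and inner regularity, a coupling supported on a closed relation exists if $P(A)+Q(B)\le1$ for all compact $A,B$ such that $A\times B$ misses the relation. In each part, suppose that such sets satisfy

$$P(A)+Q(B)>1.\tag{7}$$

*Parts 1 and 3.* The projections $A_j$ and $B_j$ are disjoint for every $j$. By symmetry we may assume that $\eta=1-Q(B)<1/2$. Compactness gives $\eta>0$. Now

$$\sum_jQ_j(A_j)\le-\sum_j\log Q_j(B_j)\le-\log(1-\eta)\le2\eta.$$

So at least $M/2$ indices satisfy $Q_j(A_j)\le q:=4\eta/M$. Let $p$ be the supremum of $P_j(S)$ over all $j$ and all $S$ with $Q_j(S)\le q$. Then $P(A)\le p^{M/2}$, and (7) is contradicted once we show

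$$p^{M/2}\le\eta.\tag{8}$$

In the Gaussian case write $q=\bar\Phi(t+z)$ with $t>0$. The Neyman–Pearson lemma gives $p\le\bar\Phi(t-z)$. The hazard rate $h=\varphi/\bar\Phi$ is log-concave, because $1/h(t)=\int_0^\infty e^{-tu-u^2/2}\,du$ is log-convex. Hence for $t\ge0$

$$\frac{h(t+z)}{h(t-z)}\le\frac{h(z)}{h(-z)}=\frac M2-1.$$

Taking logarithmic derivatives shows that $\bar\Phi(t-z)^{M/2}/\bar\Phi(t+z)$ decreases on $[0,\infty)$. Its value at zero is $(1-2/M)^{M/2}M/2\le M/4$. Thus $p^{M/2}\le Mq/4=\eta$.

In the Cauchy case a real Möbius transformation takes $P_j$ and $Q_j$ to centred Cauchy laws with scales $1$ and $\gamma\ge1$, where $\gamma+1/\gamma=2+\theta^2$ (see McCullagh, 1996). In particular $\gamma\le2+M^2/169\le M^2/32$. The Neyman–Pearson sets are now centred intervals. Since $q\le1/2$,

$$\frac p{2(1-p)}\le\tan\frac{\pi p}2\le\gamma\tan\frac{\pi q}2\le2\gamma q.$$

Bernoulli's inequality yields

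$$p^{-M/2}\ge\Bigl(1+\frac1{4\gamma q}\Bigr)^{M/2}\ge\frac{M^2}{32\gamma\eta}\ge\frac1\eta,$$

which is (8).

*Part 2.* The sets $A$ and $B$ are disjoint, so (7) gives $Q(A)+P(B)<1$. By symmetry assume $P(B)<1/2$. The norm of $dQ/dP$ in $L^{2M}(P)$ is at most $\exp(M^2\delta^2)\le2^{1/(2M)}$. Hölder's inequality gives

$$Q(B)\le2^{1/(2M)}P(B)^{1-1/(2M)}\le P(B)^{1-1/M}.$$

Let $B^{(j)}$ consist of the points that agree with a point of $B$ except possibly in component $j$. The Loomis–Whitney inequality for product measures (Finner, 1992) states that $P(B)^{M-1}\le\prod_jP(B^{(j)})$. Hence $P(B^{(j)})\ge Q(B)$ for some $j$. But $B^{(j)}$ is disjoint from $A$, contradicting (7). ∎

**Theorem 2** *Assume standard Gaussian noise, (6) and $d\ge2r$. There is a number $\Delta$, not depending on $N$, such that any two functions with $\|f-f'\|_\infty\le\Delta$ are confusable, and*

$$\Delta\ge2\sigma g^{-d/2}\max\{\psi-C,\,c\}\quad\text{if }d=2r,\qquad\Delta\ge c\,\sigma g^{-d/2}\quad\text{if }d>2r.$$

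*Proof.* Extend both functions by zero to $\mathbb Z^d$. We construct fields $U,V$ there and restrict them to $D$. After division by $\sigma$, their restrictions to one cell are Gaussian vectors with means at distance at most $g^{d/2}\Delta/\sigma$.

Let $d=2r$. Put

$$R=\Bigl\lfloor\frac b{2(d+1)g}\Bigr\rfloor-1\ge2,\qquad M=(2R-1)^d,\qquad\Delta=2\sigma g^{-d/2}z,\tag{9}$$

where $\bar\Phi(z)=2/M$. Independently for each node $\nu$, apply part 1 of Lemma 4 to the $M$ cells with $\|x-\nu\|<R$. Use independent noise on all other cells. Let $v(\nu)$ be the first cell of the box on which $U=V$. Since $(d+1)\ell\le b/g$, Lemma 3 covers $\{U\ne V\}$ by $d=2r$ layers, and (2) applies.

We have $M\ge9$, so $z\ge c$. Also $M\ge(b/(4(d+1)g))^d$ and $2/M=\bar\Phi(z)\ge\varphi(z+1)$. Together these give $(z+1)^2\ge\psi^2-C$, and hence $z\ge\psi-C$.

Let $d>2r$. Partition the cell indices into blocks of side $2^d$. Apply part 2 of Lemma 4 independently to each block, with $M=2^{d^2}$. This allows $\Delta=c\sigma g^{-d/2}$. The fields differ on at most one cell per block. A connected set of $2^d+1$ indices has diameter at most $2^d$, so it meets at most $2^d$ blocks. Every component of the set of differing cells thus has at most $2^d$ elements. By (6) these cells form a single layer. ∎

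The order $\sqrt{\log(b/g)}$ does not rely on the *positions* of the outliers being adapted to the noise.

**Proposition 1** *Let $d=2r$ and $b/g\ge C$, with standard Gaussian noise. Constants at distance at most $2\sigma g^{-d/2}(\psi/\sqrt2-C)$ remain confusable if $O$ must be independent of $\varepsilon$, while the values on $O$ are unrestricted.*

*Proof.* In Lemma 3 the first $r$ sets depend on only $r$ coordinates $v'$ of each $v(\nu)$. The other sets depend only on the remaining coordinates $v''$. Regard the box at $\nu$ as a $\sqrt M\times\sqrt M$ array with rows $v'$ and columns $v''$.

Apply part 1 of Lemma 4 with $\sqrt M$ in place of $M$, and let $J$ be an index of agreement. Draw independent uniform permutations $\pi,\pi'$, and put $v'=\pi'(J)$ and $v''=\pi(J)$. In the first field place $U_j$ at $(v',\pi(j))$. In the second place $V_j$ at $(\pi'(j),v'')$. Fill both fields with fresh independent observations elsewhere, and treat the nodes independently.

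The fields agree at $(v',v'')$. The index $v'$ is independent of $(U,\pi)$, so the first field has the required product law conditionally on all the $v'$. The same holds for the second field and the $v''$. Now apply (2), and estimate the quantile as before. ∎

### 2.4 Accuracy

For $L\ge0$ and $0<\beta\le1$, let $\mathcal F$ be the class of functions on $D$ with $|f(x)-f(x')|\le L\|x-x'\|^\beta$. Fix $x_0\in D$ and put

$$\mathcal R=\inf_T\ \sup_{f\in\mathcal F}\ \sup_{P\in\mathcal P(f)}\mathbb E_P|T-f(x_0)|,$$

where $T$ ranges over all estimators.

**Theorem 3** *Assume standard Gaussian noise, (6) and $N\ge b+3g$. The following hold, with constants depending only on $d$.*

1. *If $d<2r$, then $\mathcal R=\infty$.*
2. *If $d=2r$, then $\mathcal R\asymp Lb^\beta+\sigma g^{-d/2}\psi$, and*
$$\Bigl|\mathcal R-\sigma g^{-d/2}\sqrt{2d\log(b/g)}\Bigr|\le C\bigl(Lb^\beta+\sigma g^{-d/2}\bigr).$$
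3. *If $d>2r$, then $\mathcal R\asymp Lb^\beta+\sigma g^{-d/2}$.*

*Proof.* Confusable functions $f,f'\in\mathcal F$ force $\mathcal R\ge|f(x_0)-f'(x_0)|/2$. Taking constants, Theorem 1 gives part 1, and Theorem 2 gives $\mathcal R\ge\Delta/2$ in the other cases.

The function $L(b/2-\|x-x_0\|)_+^\beta$ belongs to $\mathcal F$ and is supported on one patch. It is therefore confusable with zero, so $\mathcal R\ge Lb^\beta/4$.

For the upper bounds take a window $W\subset D$ containing $x_0$. Since $w\le2b$, (5) gives $\mathcal R\le2Lb^\beta+\sigma\mathbb EX_W$. Lemma 2 completes the proof. ∎

The smoother (3) attains these bounds without knowledge of $\sigma$, $L$ or $\beta$.

### 2.5 Modality

Let $k(f)$ be the number of local extremes of $f$. The argument below works for any convention for counting them. For $f\in\mathcal F$ put

$$k_\delta(f)=\min\{k(f'):f'\in\mathcal F,\ \|f'-f\|_\infty\le\delta\}.$$

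Fix $0<\alpha<1$. A statistic $\hat k$ is a *lower confidence bound* if $P(\hat k\le k(f))\ge1-\alpha$ for all $f\in\mathcal F$ and $P\in\mathcal P(f)$. Because Theorem 2 applies to arbitrary pairs of functions, it limits such bounds at every signal.

**Theorem 4** *Assume the conditions of Theorem 2.*

1. *For every lower confidence bound $\hat k$ and every $f\in\mathcal F$, some $P\in\mathcal P(f)$ satisfies $P(\hat k\le k_\Delta(f))\ge1-\alpha$.*
2. *Let $\kappa=\lceil(2\log(n/\alpha))^{1/d}\rceil$, assume $N\ge\kappa w$, and put*
$$\rho=L(\kappa w)^\beta+\sigma(\mathbb EX_W+g^{-d/2}).$$
*There is a statistic $\hat k$ with $P(k_{2\rho}(f)\le\hat k\le k(f))\ge1-\alpha$ for all $f\in\mathcal F$ and $P\in\mathcal P(f)$.*

*Proof.* For part 1 choose $f'$ attaining $k_\Delta(f)$, and take $P\in\mathcal P(f)\cap\mathcal P(f')$.

For part 2 choose, for each $x$, a cube of side $\kappa w$ in $D$ containing $x$. Split it into $\kappa^d$ windows and let $\hat f(x)$ be the average of their $T_W$. The average of their $X_W$ is $(\kappa g)^{-d/2}$-Lipschitz in $\varepsilon$. It therefore exceeds $\mathbb EX_W+g^{-d/2}$ with probability at most $\exp(-\kappa^d/2)\le\alpha/n$. By (5), $\|\hat f-f\|_\infty\le\rho$ with probability at least $1-\alpha$.

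Let $\hat k$ be the least value of $k$ among members of $\mathcal F$ within distance $\rho$ of $\hat f$, or zero if there are none. On the above event these functions include $f$, and all of them are within $2\rho$ of $f$. ∎

For $d=2r$ the two parts match in the leading constant. If $b/g\to\infty$ and $L(\kappa b)^\beta=o(\sigma g^{-d/2}\psi)$, then the value $\Delta$ in (9) satisfies $2\rho\le(1+o(1))\Delta$. For $d>2r$ they match up to a constant factor whenever $L(\kappa b)^\beta=O(\sigma g^{-d/2})$.

### 2.6 Cauchy noise

Kovac's simulations with the Blocks signal use Cauchy noise. For this noise the critical dimension differs from the higher ones by a power of $b$.

**Theorem 5** *Let $g=\sigma=1$, assume (6), and let $f$ be constant.*

1. *If $d=2r$ and the noise is standard Cauchy, any two constants at distance at most $cb^d$ are confusable. On the other hand, $P(|T_W-f|>t(b+1)^d)\le1/t$ for all $t>0$ and $P\in\mathcal P(f)$.*
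2. *If $d>2r$, let the noise have any distribution, and use medians in (3). Choose $t$ with $\mathbb P(|\varepsilon_x|>t)\le6^{-2d}/16$. Then $P(|T_W-f|>t)\le2^{-b}$ for all $P\in\mathcal P(f)$.*

*Proof.* For part 1 repeat the proof of Theorem 2 with part 3 of Lemma 4, noting that $M/13\ge cb^d$. The family $\mathcal G$ consists of $(b+1)^d$ single sites, and $\mathbb P(|\varepsilon_x|>u)\le1/u$. The upper bound follows from (5).

In part 2 each $G$ has $m=b+2$ sites. If its noise median exceeds $t$ in absolute value, so do at least $m/2$ of its noise values. Therefore

$$\mathbb P(X_W>t)\le6^{dm}\,2^m\,(6^{-2d}/16)^{m/2}=2^{-m},$$

and (5) applies again. ∎

With one layer of patches and Cauchy noise, every estimator for planar data can thus be forced to err by order $b^2$ with probability at least one half, however large the image. In three dimensions one window gives an error that stays bounded as $b$ grows.
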